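# A short proof of the static-arbitrage upper bound on a basket option given vanilla prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the formula of Peña, Vera and Zuluaga for the sharp upper bound on the price of a European basket call, given a forward and finitely many call prices on each asset. The weights may have either sign, and the only assumption is that some distribution reproduces the given prices. The proof reads the extremal distributions off the formula itself, by truncating its terms and differentiating them. We also recover the optimal super-replicating strategy and the compact linear programming formulation. Finally, we show that under bid-ask spreads the same formula, evaluated at the ask prices, remains sharp, provided that some distribution fits the quotes and the forwards on negatively weighted assets have no spread.

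## 1 Introduction

We consider the largest price of a European basket call that is compatible with the prices of forwards and vanilla calls of the same maturity. The main theorem of Peña, Vera and Zuluaga [8] expresses this *static-arbitrage upper bound* as the maximum of an explicit concave function of one variable [8, Theorems 8 and 13]. It comes with an explicit cheapest super-replicating portfolio [8, Theorems 10 and 16]. Our purpose is to give a simpler proof of these results.

Two routes to the bound are known. The first uses duality. D'Aspremont and El Ghaoui [2] obtain the formula for positive weights and one call per asset. For the general case, [8] invokes semi-infinite duality, applies linear programming (LP) duality on each of $(m+1)^n$ cells, compresses the resulting system, dualizes again, and solves a parametric LP. The second route uses comonotonicity. It is due to Hobson, Laurence and Wang [5] and was streamlined by Chen, Deelstra, Dhaene and Vanmaele [1]; see [6] for spread options. It is the simplest earlier route that we know, and the closest to ours. One interpolates the call prices, computes the corresponding marginal distributions, and couples their quantile functions. One then splits the basket strike among the assets, with care for atoms and extreme strikes, and verifies that the resulting hedge is exact under the coupling.

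We arrive at the same kind of coupling without most of these steps. The formula is built from the functions $\phi_i(t)=\min_j\{p_i^j+tK_i^j\}$, and we use them twice. First, $\phi_i(t)$ bounds the expectation of asset $i$ over any event of probability $t$. Applied to the exercise event, this gives the upper bound. Second, the derivative of $\min\{\phi_i(t),Lt\}$, for large $L$, is a random variable on $[0,1]$ that reproduces the given prices. Integrating it back gives sharpness. No distribution function is computed or inverted, the law of the basket is never examined, and no duality theorem is used. The proof of the formula does not split the strike or distinguish cases according to its size, and it handles both signs of the weights at once.

The ingredients are classical. Bounding each summand on a common event is a standard proof of the subadditivity of expected shortfall [3]. Parts (a) and (b) of Lemma 5 are a piecewise linear instance of the conjugacy between call prices and integrated quantile functions; see [7] and [4, Theorems 3 and 4]. The line $Lt$ stands for a worthless call with a large strike, a device also used in [1]. The super-replicating inequality is the one used in [1, 5]. Our contribution is the short argument that combines them, and we prove each fact that it needs. We do not revisit the general LP formulations of [8, Section 2], in which the given options are themselves baskets.

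Section 2 fixes the notation and the assumptions. Section 3 proves the formula and the optimality of the strategy, and then treats the LP formulation and bid-ask spreads. Section 4 checks the formula against two computations in [8].

## 2 The static-arbitrage upper bound problem

Let $w\in\mathbf R^n$ and $K_0\in\mathbf R$ be the weights and the strike of the basket, and take the interest rate to be zero. For each asset $i$ we are given strikes $0=K_i^0<K_i^1<\dots<K_i^m$ and call prices $p_i^0,\dots,p_i^m$. The call with strike zero is the forward. The number $m$ may depend on $i$ with no change in the proofs, so there is no need to allow repeated options. The upper bound problem is

$$
\begin{array}{ll}
\sup & \mathbb E[(w\cdot S-K_0)^+]\\
\text{s.t.} & \mathbb E[(S_i-K_i^j)^+]=p_i^j\quad\text{for all } i,j\\
& S\text{ a random vector in }\mathbf R^n_+,
\end{array}\tag{U}
$$

and the super-replication problem is

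$$
\begin{array}{ll}
\inf\limits_{z,y} & z+\sum_{i,j}p_i^jy_i^j\\
\text{s.t.} & z+\sum_{i,j}y_i^j(s_i-K_i^j)^+\ge (w\cdot s-K_0)^+\quad\text{for all }s\in\mathbf R^n_+.
\end{array}\tag{DU}
$$

Put $\sigma_i^0:=1$ and $\sigma_i^j:=(p_i^{j-1}-p_i^j)/(K_i^j-K_i^{j-1})$ for $j\ge1$. We use two conditions, each imposed for every $i$:

$$
1\ge\sigma_i^1\ge\dots\ge\sigma_i^m\ge0\quad\text{and}\quad p_i^m\ge0,\tag{1}
$$

$$
\sigma_i^m>0\quad\text{or}\quad p_i^m=0.\tag{2}
$$

Under (1), all the prices are non-negative.

**Remark 1** The chain of inequalities in (1) is the no-arbitrage hypothesis [8, (13)], where non-negativity of prices is left implicit. Both (1) and (2) are necessary for (U) to be feasible. Indeed, $k\mapsto\mathbb E[(S_i-k)^+]$ is non-negative, convex, non-increasing and 1-Lipschitz, and it decreases strictly as long as it is positive. Thus (2), which is not stated in [8], only removes data for which (U) has no feasible point, such as $m=1$ and $p_i^0=p_i^1>0$. It is not needed for (DU).

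We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$, and $\xi$ for a random variable that is uniform on $(0,1)$.

## 3 Upper bound from vanilla prices

### 3.1 The formula and the optimal strategy

Let $I^+:=\{i:w_i\ge0\}$ and $I^-:=\{i:w_i<0\}$. On $[0,1]$ define

$$
\phi_i(t):=\min_{j=0,\dots,m}\{p_i^j+tK_i^j\},\qquad
\nu_i(\tau):=\begin{cases}\phi_i(\tau)& i\in I^+\\ p_i^0-\phi_i(1-\tau)& i\in I^-,\end{cases}
$$

and let

$$
F(\tau):=w\cdot\nu(\tau)-\tau K_0,\qquad V:=\max_{\tau\in[0,1]}F(\tau).
$$

**Theorem 2** *If* (1) *and* (2) *hold, then* (U) *is feasible and its optimal value is $V$.*

To describe the strategy, fix a maximizer $\bar\tau$ of $F$. Let $j_i$ be the index that attains the minimum in the definition of $\nu_i(\tau)$ for $\tau$ just above $\bar\tau$, and let $j_i'$ be the one for $\tau$ just below $\bar\tau$. If $\bar\tau\in\{0,1\}$, only one of them is defined, and we set the other equal to it. For $\lambda\in[0,1]$ put

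$$
k_i:=\lambda K_i^{j_i}+(1-\lambda)K_i^{j_i'},\qquad d:=w\cdot k-K_0.
$$

**Theorem 3** *If* (1) *holds, then the optimal value of* (DU) *is $V$. If $0<\bar\tau<1$, there is $\lambda\in[0,1]$ with $d=0$; otherwise take $\lambda=1$. For any such $\lambda$ the following portfolio is optimal:*

- *for each $i$, buy $\lambda|w_i|$ calls with strike $K_i^{j_i}$ and $(1-\lambda)|w_i|$ calls with strike $K_i^{j_i'}$;*
- *for each $i\in I^-$, sell $|w_i|$ forwards;*
- *hold $d^++\sum_{i\in I^-}|w_i|k_i$ in cash.*

**Remark 4** Theorem 2 is [8, Theorem 13], and Theorem 3 combines the three cases of [8, Theorem 16]. For $w\ge0$ they reduce to [8, Theorems 8 and 10]. The names $j_i$ and $j_i'$ are interchanged in [8] for $i\in I^-$. We have also corrected two misprints: $K_i^j$ in place of $p_i^j$ in the definition of $\nu$ in [8, Section 3.2], and the sign of the sum in the cash position of [8, Theorem 16(c)].

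Both theorems rest on one lemma about a single asset, in which we drop the index $i$.

**Lemma 5** *Assume $p^j\ge0$ for all $j$. For $L>0$ let*

$$
f_L(t):=\min\{\phi(t),Lt\},\qquad X_L:=f_L'(\xi).
$$

(a) *$X_L\ge0$, and $\mathbb E[X_L;\xi<t]=f_L(t)$ for $t\in[0,1]$. For fixed $t>0$ this equals $\phi(t)$ for all large $L$.*

(b) *For each $j$, $\ \mathbb E[(X_L-K^j)^+]=\max_{t\in[0,1]}\{f_L(t)-tK^j\}\le p^j$.*

(c) *If* (1) *holds, then $\phi(1)=p^0$, and $\mathbb E[(X_L-K^j)^+]\to p^j$ as $L\to\infty$ for each $j$. If* (2) *holds too, then $\mathbb E[(X_L-K^j)^+]=p^j$ for all large $L$.*

*Proof.* Deferred to Section 3.4. □

*Proof of Theorem 2.* Let $S$ be feasible. Since $S_i\le(S_i-K_i^j)^++K_i^j$ for each $j$, every event $B$ satisfies

$$
\mathbb E[S_i;B]\le\phi_i(\mathbb P(B)).\tag{3}
$$

Let $A:=\{w\cdot S>K_0\}$ and $\tau:=\mathbb P(A)$. Apply (3) to $A$ if $i\in I^+$, and to its complement if $i\in I^-$. In both cases we get $w_i\mathbb E[S_i;A]\le w_i\nu_i(\tau)$. Hence

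$$
\mathbb E[(w\cdot S-K_0)^+]=\mathbb E[w\cdot S-K_0;A]\le F(\tau)\le V.
$$

Conversely, let $f_{i,L}$ be the function of Lemma 5 for asset $i$, and put

$$
S_i^L:=f_{i,L}'(\xi)\ \text{ for }i\in I^+,\qquad S_i^L:=f_{i,L}'(1-\xi)\ \text{ for }i\in I^-.
$$

Fix $\tau\in(0,1)$ and take $L$ large. By Lemma 5(a), $\mathbb E[S_i^L;\xi<\tau]$ equals $\phi_i(\tau)$ for $i\in I^+$ and $\phi_i(1)-\phi_i(1-\tau)$ for $i\in I^-$. As $\phi_i(1)=p_i^0$, it equals $\nu_i(\tau)$ in both cases. Therefore

$$
\mathbb E[(w\cdot S^L-K_0)^+]\ge\mathbb E[w\cdot S^L-K_0;\xi<\tau]=F(\tau).\tag{4}
$$

By (2) and Lemma 5(c), $S^L$ is feasible for large $L$. Since $F$ is continuous, its supremum over $(0,1)$ is $V$. □

*Proof of Theorem 3.* Where the index $j$ attains the minimum, $\nu_i$ has slope $K_i^j$, whatever the sign of $w_i$. If $0<\bar\tau<1$, it follows that $d=\lambda F'(\bar\tau+)+(1-\lambda)F'(\bar\tau-)$. Since $F'(\bar\tau+)\le0\le F'(\bar\tau-)$, some $\lambda\in[0,1]$ gives $d=0$. If $\bar\tau=0$ then $d=F'(0+)\le0$, and if $\bar\tau=1$ then $d=F'(1-)\ge0$. In every case $d^+=\bar\tau d$.

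By the identity $(x-K)^+-x+K=(K-x)^+$, the portfolio pays

$$
d^++\sum_i\Big[\lambda\big(w_i(s_i-K_i^{j_i})\big)^++(1-\lambda)\big(w_i(s_i-K_i^{j_i'})\big)^+\Big].
$$

A sum of positive parts is at least the positive part of the sum, which is $(d+w\cdot(s-k))^+=(w\cdot s-K_0)^+$. So the portfolio is feasible.

The payoff $(w_i(s_i-K_i^j))^+$ costs $w_ip_i^j$ if $i\in I^+$, and $w_i(p_i^0-p_i^j-K_i^j)$ if $i\in I^-$. For $j\in\{j_i,j_i'\}$ this cost equals $w_i(\nu_i(\bar\tau)-\bar\tau K_i^j)$ in both cases. So the portfolio costs

$$
\bar\tau d+w\cdot\nu(\bar\tau)-\bar\tau\,w\cdot k=F(\bar\tau)=V.
$$

Finally, let $(z,y)$ be any feasible portfolio and let $\tau\in(0,1)$. Inequality (4) did not use (2), so for large $L$

$$
z+\sum_{i,j}y_i^j\,\mathbb E[(S_i^L-K_i^j)^+]\ge F(\tau).
$$

By Lemma 5(c), the left side tends to the cost of $(z,y)$ as $L\to\infty$. That cost is therefore at least $V$. □

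### 3.2 The linear programming formulation

In [8] the formula is deduced from a compact description of the super-replicating portfolios [8, Theorems 11 and 18]. We did not need that description, but it is useful when the portfolio is subject to further constraints, and it too has a direct proof.

Let $\mathcal C$ be the cone of all $(v^0,\dots,v^m,T^0,\dots,T^m,\tau)$, with $v^j,T^j\in\mathbf R^n_+$ and $\tau\ge0$, such that for each $i$

$$
K_i^jT_i^j\le v_i^j\ \ (j\le m),\qquad v_i^j\le K_i^{j+1}T_i^j\ \ (j<m),\qquad \sum_jT_i^j=\tau.
$$

Its dual cone $\mathcal C^*$ consists of the vectors that have non-negative inner product with every element of $\mathcal C$.

**Theorem 6** *Given $y$, $b\in\mathbf R^n$ and $c\in\mathbf R$, put $a_i^j:=\sum_{l\le j}y_i^l-b_i$ and $r_i^j:=-\sum_{l\le j}K_i^ly_i^l$. Then*

$$
\sum_{i,j}y_i^j(s_i-K_i^j)^+\ge b\cdot s-c\quad\text{for all }s\in\mathbf R^n_+\tag{5}
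$$

*if and only if $(a,r,c)\in\mathcal C^*$.*

*Proof.* Deferred to Section 3.4. □

The constraint of (DU) is (5) for $(b,c)=(w,z+K_0)$ together with (5) for $(b,c)=(0,z)$. Hence (DU) is the linear program [8, (20)]. Whenever (U) is feasible, Remark 1 and Theorems 2 and 3 show that this program has the same value as (U). By LP duality, so does its dual [8, (21)].

### 3.3 Bid-ask spreads

Now let $p_i^j$ denote ask prices, and let $q_i^j\le p_i^j$ be the bid prices. Let (U′) be (U) with the constraints $q_i^j\le\mathbb E[(S_i-K_i^j)^+]\le p_i^j$. Let (DU′) be (DU) with long positions valued at the ask and short positions at the bid. In [8, 9] the latter problem is solved as an LP. Under the assumptions below, our argument solves it in closed form. The ask prices need not satisfy (1) or (2).

**Theorem 7** *Assume that* (U′) *is feasible and that $q_i^0=p_i^0$ for each $i\in I^-$. Compute $V$ and the portfolio of Theorem 3 from the ask prices. Then* (U′) *and* (DU′) *both have optimal value $V$, and the portfolio is optimal for* (DU′).

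*Proof.* We did not use (1) to construct the portfolio, to check its feasibility, or to compute its cost. It sells only forwards that have no spread, so it still costs $V$. Taking expectations shows that the value of (U′) is at most that of (DU′). It remains to show that the value of (U′) is at least $V$.

Let $S$ be feasible for (U′). Then the ask prices are non-negative and (3) holds. Fix $i,j$, and let $B:=\{S_i>K_i^j\}$ and $t:=\mathbb P(B)$. For large $L$ we have $\mathbb E[S_i;B]\le f_{i,L}(t)$: this is (3) if $t>0$, and both sides vanish if $t=0$. By Lemma 5(b),

$$
q_i^j\le\mathbb E[S_i;B]-tK_i^j\le\mathbb E[(S_i^L-K_i^j)^+]\le p_i^j.
$$

So $S^L$ is feasible for (U′) when $L$ is large. In particular $\phi_i(1)=\mathbb E[S_i^L]=p_i^0$ for $i\in I^-$. Hence (4) holds as before, for each $\tau\in(0,1)$ and large $L$, and the value of (U′) is at least $V$. □

### 3.4 Proofs of Lemma 5 and Theorem 6

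*Proof of Lemma 5.*

(a) The function $f_L$ is a minimum of finitely many affine functions with non-negative slopes, and $f_L(0)=0$. So $f_L'$ is a non-negative, non-increasing step function, and $\int_0^tf_L'=f_L(t)$. If $t>0$, then $f_L(t)=\phi(t)$ once $L\ge\phi(t)/t$.

(b) We have $f_L(t)-tK^j=\int_0^t(f_L'-K^j)$. The integrand is non-increasing, so the maximum over $t$ is $\int_0^1(f_L'-K^j)^+$. It is at most $p^j$ because $f_L(t)\le p^j+tK^j$.

(c) Consecutive terms in the minimum that defines $\phi$ differ by

$$
(p^l+tK^l)-(p^{l-1}+tK^{l-1})=(K^l-K^{l-1})(t-\sigma^l).
$$

By (1), at $t=\sigma^j$ this is non-positive for $l\le j$ and non-negative for $l>j$. Hence $\phi(\sigma^j)=p^j+\sigma^jK^j$, and in particular $\phi(1)=p^0$.

If $\sigma^j>0$, the choice $t=\sigma^j$ shows that the maximum in (b) is $p^j$ for large $L$. Suppose $\sigma^j=0$. For each $t\in(0,1]$ the maximum is eventually at least $\phi(t)-tK^j$, which tends to $\phi(0)=p^j$ as $t\downarrow0$. This proves convergence. In this case we also have $\sigma^m=0$ and $p^j=p^m$. So (2) gives $p^j=0$, and then (b) forces equality for every $L$. □

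*Proof of Theorem 6.* Let $g_i(x):=\sum_jy_i^j(x-K_i^j)^+-b_ix$ and $\mu_i:=\inf_{x\ge0}g_i(x)$. The variables in (5) separate, so (5) says that $c+\sum_i\mu_i\ge0$. Moreover $g_i(x)=a_i^jx+r_i^j$ on the $j$-th interval, which is $[K_i^j,K_i^{j+1}]$ for $j<m$ and $[K_i^m,\infty)$ for $j=m$.

Assume (5). Then each $\mu_i$ is finite, so $a_i^m\ge0$. For $(v,T,\tau)\in\mathcal C$ we claim that

$$
a_i^jv_i^j+r_i^jT_i^j\ge\mu_iT_i^j.
$$

If $T_i^j>0$, the left side is $T_i^jg_i(v_i^j/T_i^j)$. If $T_i^j=0$, then $v_i^j=0$ or $j=m$, and the left side is non-negative. Summing the claim shows that the inner product of $(a,r,c)$ with $(v,T,\tau)$ is at least $\tau(c+\sum_i\mu_i)\ge0$.

Conversely, assume $(a,r,c)\in\mathcal C^*$ and let $s\in\mathbf R^n_+$. For each $i$ choose one $j$ whose interval contains $s_i$, and set $T_i^j=1$ and $v_i^j=s_i$. Set $\tau=1$ and all other entries to zero. This vector lies in $\mathcal C$, so $c+\sum_ig_i(s_i)\ge0$, which is (5). □

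## 4 Two numerical checks

### 4.1 An exchange option

For the data of [8, Section 4.1], where $w=(1,-1)$ and $K_0=0$, both minima are attained at the strike $0.90$ when $0.512\le\tau\le0.592$. The concave function $F$ is constant there, so $V=0.1013+0.0788=0.1801$. The value reported in [8] is $0.1802$. The difference is within the rounding of the printed prices.

### 4.2 An index option with bid-ask prices

We evaluate $F$ at the ask prices of [8, Table 2], with $K_0=80$ and all thirty weights equal to $0.071$. At $\tau=0.99$ the minimizing strikes are exactly those of [8, Table 3]. The only tie is for UTX, between the strikes $0$ and $80$. With the strike $0$ for UTX, the minimizing strikes sum to $1107.5$ and their ask prices sum to $299.17$. The left and right slopes of $F$ are therefore $4.3125$ and $-1.3675$. Hence $\bar\tau=0.99$ and

$$
V=0.071\,(299.17+0.99\cdot1107.5)-0.99\cdot80\approx19.8872.
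$$

Moreover $\lambda\approx0.759$, which gives UTX positions of $0.054$ and $0.017$. The bound and the portfolio agree with those found in [8] by solving the LP.
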